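# Convergence along unbounded iterates of an Augmented Lagrangian algorithm for semialgebraic semidefinite programming, applied to the covering problem

Claude

*Autonomous unpublished manuscript*

Birgin, Gómez, Haeser, Mito and Viana proved that the feasible limit points of their two-level Augmented Lagrangian method for nonlinear semidefinite programming are approximate Karush-Kuhn-Tucker (AKKT) points. We extend this theory to runs without limit points. Only the stopping test of the subproblems changes: the gradient is weighted by $1+\|x\|$, and complementarity is measured by a matrix product. Let the constraints be $C^1$ and semialgebraic, and let the objective be a $C^1$ function of a $C^1$ semialgebraic output, such as a block of the variables. Whenever the output converges and the infeasibility vanishes along a subsequence, the limit satisfies a weighted complementary AKKT condition and is critical on a finite stratification fixed in advance. No constraint qualification is needed, and both the primal and the dual sequence may diverge. We then study the Positivstellensatz model of the covering problem, with a ball constraint and the usual degree truncation. This model has no AKKT points at all, whereas our results identify the limits of the centers and the radius along asymptotically feasible runs.

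**Keywords:** Augmented Lagrangian, Nonlinear Semidefinite Programming, Unbounded Iterates, Semialgebraic Geometry, Covering Problem.

## 1 Introduction

Birgin, Gómez, Haeser, Mito and Viana [10] studied an Augmented Lagrangian method for nonlinear semidefinite programming (NLSDP) in which some constraints are penalized and the others remain in the subproblems. Their main result [10, Theorem 3.2] says that feasible limit points satisfy the AKKT condition of [7].

Later work has strengthened what is known at such a point. When all constraints are penalized, it satisfies the approximate gradient projection condition [2] and, under a Łojasiewicz-type inequality, the complementary AKKT (CAKKT) condition [1, 2, 8]. It is a KKT point under constant rank conditions [3]. In nonlinear programming, error bounds yield bounded multipliers [5, 17], and [6] gives weak constraint qualifications for lower-level constraints that are satisfied exactly. See also [4] for symmetric cones.

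These results describe limit points of the iterates. In NLSDP there may be none, because matrix variables often act as certificates of a strict inequality and must blow up as the optimal value is approached. We show that this happens in the covering model that motivated [10]. For convex problems, convergence can be studied without bounded iterates; see [9] and its references. For nonconvex problems there are optimality conditions at infinity [18, 23], whose KKT forms require qualification conditions. We know of no corresponding theory for an Augmented Lagrangian method that solves its subproblems only to approximate stationarity.

We write the objective as $f=\varphi\circ\pi$, follow the *output* $\pi(x^k)$ instead of $x^k$, and modify the subproblem stopping test. For $C^1$ data we prove the following.

- If the constraints and $\pi$ are semialgebraic and the output is bounded, the infeasibility accumulates only at finitely many levels (Theorem 3.1). At level zero, each limit of the output satisfies a weighted CAKKT condition and is critical for $\varphi$ on a fixed stratification (Theorem 3.2, our main result).
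- For a feasible semialgebraic problem whose objective is bounded below where the lower-level constraints almost hold, the subproblems can always be solved so that the objective values approach a finite set of critical values (Corollary 3.1).
- Without semialgebraicity, if the diverging variables enter only the constraints and do so polynomially, asymptotically feasible limits are AKKT points of a homogenized problem (Theorem 3.3). This contains [10, Theorem 3.2].

These are stationarity results without constraint qualifications. They complement the KKT results cited above.

Several tools are borrowed. The weight $1+\|x\|$ is Cerami's [12]. Finiteness of the associated critical values is due to Kurdyka, Orro and Simon [19] in the unconstrained case; see Ioffe [16] for set-valued maps. Derivative estimates such as (5) below underlie the stratifications of [20], and the passage from curves to strata follows the pattern of [11]. Here these ideas must be applied to infeasible points with unbounded matrix multipliers.

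Section 2 introduces the optimality condition and Section 3 analyzes the algorithm. Section 4 treats the covering problem. Section 5 shows that both changes to the stopping test are needed, and Section 6 concludes.

**Notation:** $\mathbb S^m$ is the space of symmetric matrices, with the trace inner product. Matrix norms are Frobenius norms, and $^*$ denotes the adjoint. The projection of $A$ onto the positive semidefinite cone is $[A]_+$. We use that $[A]_+A=[A]_+^2$, that $\|[A]_+\|$ is the distance from $A$ to the negative semidefinite cone, and that $\frac12\|[A]_+\|^2$ has gradient $[A]_+$. Multipliers have the block structure of the constraints. Equality constraints are allowed as a diagonal block on which $[\cdot]_+$ is the identity and the multiplier has no sign; the proofs are the same.

## 2 Preliminaries

Consider the problem

$$\text{Minimize } f(x)=\varphi(\pi(x))\quad\text{subject to}\quad G(x)\preceq0, \tag{1}$$

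where $\pi:\mathbb R^n\to\mathbb R^\ell$, $\varphi:\mathbb R^\ell\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S^m$ are $C^1$. Useful choices of $\pi$ are the identity, a block of the variables, and $f$ itself. Let $\mathcal W$ be the set of limits of $\pi(x^k)$ over all sequences with $[G(x^k)]_+\to0$.

We call a sequence $\Omega^k\succeq0$ *paired* with $\bar A\preceq0$ if there are orthogonal matrices $U_k\to U$, diagonalizing $\Omega^k$ and $\bar A$ respectively, such that the $i$-th eigenvalue of $\Omega^k$ is eventually zero whenever that of $\bar A$ is negative. A feasible $\bar x$ is an *AKKT point* [7] if $\nabla f(x^k)+DG(x^k)^*\Omega^k\to0$ for some $x^k\to\bar x$ and some $\Omega^k$ paired with $G(\bar x)$. Every local minimizer is an AKKT point [7].

**Definition 2.1.** A point $\bar w\in\mathbb R^\ell$ is a *weighted AKKT (WAKKT) point* if there are $x^k\in\mathbb R^n$, $\Omega^k\succeq0$ and $\xi^k\to\nabla\varphi(\bar w)$ such that $\pi(x^k)\to\bar w$ and

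$$(1+\|x^k\|)\,\|D\pi(x^k)^*\xi^k+DG(x^k)^*\Omega^k\|\to0,\quad [G(x^k)]_+\to0,\quad \Omega^kG(x^k)\to0. \tag{2}$$

Correspondingly, $(x,\Omega)$ with $\Omega\succeq0$ is a *weighted $\varepsilon$-KKT pair* if

$$(1+\|x\|)\,\|\nabla f(x)+DG(x)^*\Omega\|\le\varepsilon,\quad \|[G(x)]_+\|\le\varepsilon,\quad \|\Omega G(x)\|\le\varepsilon. \tag{3}$$

When $\pi$ is the identity, (2) implies the CAKKT condition of [1], which uses the symmetrized product. It also implies AKKT, by the following lemma (compare [1]).

**Lemma 2.1.** *Let $A_k\to\bar A\preceq0$, $\Omega^k\succeq0$ and $\Omega^kA_k\to0$. Along a subsequence there are $\tilde\Omega^k$ paired with $\bar A$ such that $\tilde\Omega^k-\Omega^k\to0$.*

*Proof.* Let $\Pi_k$ be the spectral projector of $A_k$ for the eigenvalues that tend to zero. The other eigenvalues stay away from zero, so $\Omega^k(I-\Pi_k)\to0$. Thus $\tilde\Omega^k:=\Pi_k\Omega^k\Pi_k$ satisfies $\tilde\Omega^k-\Omega^k\to0$. Form $U_k$ from orthonormal eigenvectors of $\tilde\Omega^k$ in the range of $\Pi_k$ and of $A_k$ in its kernel. Along a subsequence $U_k$ converges. The first group of columns tends to a basis of $\ker\bar A$. The second lies in $\ker\tilde\Omega^k$ and tends to eigenvectors of $\bar A$. □

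The next lemma shows that the weighted residual can be made small.

**Lemma 2.2.** *Let $\psi$ be $C^1$, let $X\subseteq\mathbb R^n$ be closed, and suppose that*
$$v:=\lim_{\delta\downarrow0}\ \inf\{\psi(x): x\in X,\ \|[G(x)]_+\|\le\delta\}$$
*is finite. There are $x^j\in X$ and $\Omega^j\succeq0$ with $\psi(x^j)\to v$, $[G(x^j)]_+\to0$ and $\Omega^jG(x^j)\to0$, such that*
$$(1+\|x^j\|)\,\|\nabla\psi(x^j)+DG(x^j)^*\Omega^j\|\le1/j$$
*for all large $j$ with $x^j\in\operatorname{int}X$.*

*Proof.* For some $\delta>0$, $\psi$ is bounded below on $X_0:=\{x\in X:\|[G(x)]_+\|\le\delta\}$. The function $\psi_j:=\psi+\frac j2\|[G]_+\|^2$ has infimum at most $v$ on $X_0$. Let $\mathsf d$ be the metric on $\mathbb R^n$ with length element $\|dx\|/(1+\|x\|)$. It induces the usual topology, and it is complete because $\mathsf d(0,x)\ge\log(1+\|x\|)$. Ekeland's principle [15] gives $x^j\in X_0$ with
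$$\psi_j(x^j)\le v+1/j,\qquad \psi_j(x)\ge\psi_j(x^j)-\mathsf d(x,x^j)/j\quad(x\in X_0).$$
The first inequality forces $[G(x^j)]_+\to0$. Hence $\liminf\psi(x^j)\ge v$, so $\psi(x^j)\to v$ and $j\|[G(x^j)]_+\|^2\to0$. At interior points of $X_0$, the second gives $(1+\|x^j\|)\|\nabla\psi_j(x^j)\|\le1/j$. Take $\Omega^j:=j[G(x^j)]_+$. □

**Theorem 2.1.** *Every local minimizer $\bar w$ of $\varphi$ on $\mathcal W$ is a WAKKT point.*

*Proof.* Take $X=\{x:\|\pi(x)-\bar w\|\le\delta\}$ with $\delta$ small, and $\psi=f+\|\pi-\bar w\|^2$. The outputs of asymptotically feasible sequences in $X$ accumulate in $\mathcal W$ within distance $\delta$ of $\bar w$. Therefore $v=\varphi(\bar w)$ in Lemma 2.2, and $\psi(x^j)\to v$ forces $\pi(x^j)\to\bar w$. Thus $x^j\in\operatorname{int}X$ eventually, and (2) holds with $\xi^j=\nabla\varphi(\pi(x^j))+2(\pi(x^j)-\bar w)$. □

To extract information from (2) we use standard semialgebraic geometry [13, 14]: sets defined by first-order formulas are semialgebraic, semialgebraic families of nonempty sets have semialgebraic selections, and semialgebraic sets and functions admit finite $C^1$ cell decompositions.

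We also use Puiseux's theorem with a parameter [22], in the following form. Let $h(s,t)$ be semialgebraic on $I\times(0,1)$, where $I$ is an open interval. There is a rectangle $J\times(0,t_0)$, with $J\subseteq I$ a nonempty bounded open interval, on which either $h\equiv0$ or

$$h(s,t)=t^a\,\tilde h(s,t^{1/q}). \tag{4}$$

Here $a\in\mathbb Q$, $q$ is a positive integer, and $\tilde h$ is analytic and nowhere zero near $\bar J\times[0,t_0^{1/q}]$. (After shrinking the rectangle, apply [22] to whichever of $h$ and $1/h$ is bounded, factor out a power of $t$, and shrink again.) We then call $h$ *prepared*, and $a$ its *order*. Finitely many functions can be prepared on a common rectangle.

Below, $\partial$ stands for either $\partial_s$ or $t\partial_t$, and limits are taken as $t\downarrow0$. By (4),

$$|\partial h|\le C|h|,\qquad t\partial_th=(a+o(1))\,h. \tag{5}$$

If $h$ is also bounded, then

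$$t\partial_th\to0,\qquad \partial_sh(s,t)\to\tfrac{d}{ds}h(s,0^+). \tag{6}$$

**Lemma 2.3.** *Let $A:I\times(0,1)\to\mathbb S^m$ be semialgebraic. On a suitable rectangle, $|\langle\Omega,\partial A\rangle|\le C\|\Omega A\|$ for some constant $C$ and all $\Omega\in\mathbb S^m$.*

*Proof.* Select a semialgebraic orthogonal diagonalization $A=U\operatorname{diag}(\lambda_i)U^T$ and prepare all its entries. Put
$$P:=(\partial U)U^T+\tfrac12U\operatorname{diag}(\partial\lambda_i/\lambda_i)U^T,$$
where the quotient is zero if $\lambda_i\equiv0$. By (5), $P$ is bounded. Since $\partial A=PA+AP^T$, we have $\langle\Omega,\partial A\rangle=2\operatorname{tr}(\Omega AP^T)$. □

**Theorem 2.2.** *Let $G$ and $\pi$ be semialgebraic. Every semialgebraic set $X\subseteq\mathbb R^\ell$ has a finite partition into semialgebraic $C^1$ manifolds, independent of $\varphi$, such that each WAKKT point in $X$ is a critical point of $\varphi$ restricted to the manifold containing it. If $\varphi$ is also semialgebraic, the set $\mathcal K$ of its values at WAKKT points is finite.*

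*Proof.* Let $\Lambda$ be the set of pairs $(w,\xi)$ such that, for every $t\in(0,1)$, some $(x,\Omega,\xi')$ satisfies

$$\max\big\{\|\pi(x)-w\|,\ \|\xi'-\xi\|,\ \|\Omega G(x)\|,\ (1+\|x\|)\|D\pi(x)^*\xi'+DG(x)^*\Omega\|\big\}\le t. \tag{7}$$

This set is semialgebraic, does not depend on $\varphi$, and contains $(\bar w,\nabla\varphi(\bar w))$ for each WAKKT point $\bar w$.

Let $(w(s),\xi(s))$ be a bounded semialgebraic curve in $\Lambda$. Select a solution of (7) semialgebraically in $(s,t)$. Prepare the entries of $x$ and $\pi(x)$, and apply Lemma 2.3 to $G(x)$. By (5), $\|\partial_sx\|\le C\|x\|$. Taking the inner product of the last vector in (7) with $\partial_sx$ therefore gives
$$\langle\xi',\partial_s\pi(x)\rangle+\langle\Omega,\partial_sG(x)\rangle=O(t).$$
The second term is $O(t)$ by Lemma 2.3. Hence (6) yields

$$\langle\xi(s),w'(s)\rangle=0\quad\text{on some interval.} \tag{8}$$

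By induction on $\dim X$, we now partition $X$ into manifolds $\mathcal M$ such that $\xi\perp T_w\mathcal M$ whenever $w\in\mathcal M$ and $(w,\xi)\in\Lambda$. Dimension zero is trivial. Otherwise, decompose $X$ into $C^1$ cells. In a cell $\mathcal M$ of positive dimension, let $\mathcal M'$ be the semialgebraic set where the property fails.

Suppose that $\dim\mathcal M'=\dim\mathcal M$. On some open subset of $\mathcal M$ we can then select a continuous semialgebraic $\xi(w)\not\perp T_w\mathcal M$ with $(w,\xi(w))\in\Lambda$. A short semialgebraic $C^1$ arc in a suitable tangent direction has $\langle\xi(w(s)),w'(s)\rangle\ne0$ throughout, contradicting (8). So the closure of $\mathcal M'$ in $\mathcal M$ has smaller dimension. Keep its complement in $\mathcal M$ as one piece, and apply the induction hypothesis to the closure.

Finally, let $\varphi$ be semialgebraic and take $X=\mathbb R^\ell$. The critical set of each restriction is a finite union of connected $C^1$ cells, and $\varphi$ is constant on each of them. □

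## 3 An Augmented Lagrangian algorithm

We now split the constraints into an upper and a lower level:

$$\text{Minimize } f(x)=\varphi(\pi(x))\quad\text{subject to}\quad G_1(x)\preceq0,\quad G_2(x)\preceq0. \tag{9}$$

This is (1) with $G=\operatorname{diag}(G_1,G_2)$. Only $G_1$ is penalized, through
$$L_\rho(x,\bar\Omega):=f(x)+\frac1{2\rho}\Big(\|[\bar\Omega+\rho G_1(x)]_+\|^2-\|\bar\Omega\|^2\Big).$$
Its gradient is $\nabla f(x)+DG_1(x)^*[\bar\Omega+\rho G_1(x)]_+$.

---

**Algorithm 1.** Choose $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, positive tolerances $\varepsilon_k\to0$, a bounded set $\mathcal B$ of upper-level multipliers, and $\bar\Omega^1\in\mathcal B$. For $k=1,2,\dots$:

**Step 1.** Compute a weighted $\varepsilon_k$-KKT pair $(x^k,Z^k)$ for minimizing $L_{\rho_k}(x,\bar\Omega^k)$ subject to $G_2(x)\preceq0$.

**Step 2.** Put $\Omega^k:=[\bar\Omega^k+\rho_kG_1(x^k)]_+$ and $V^k:=(\Omega^k-\bar\Omega^k)/\rho_k$. Let $\rho_{k+1}:=\rho_k$ if $k=1$ or $\|V^k\|\le\tau\|V^{k-1}\|$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

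**Step 3.** Choose $\bar\Omega^{k+1}\in\mathcal B$, for instance by projecting $\Omega^k$.

---

This is the method of [10] with (3) as the subproblem test. The test in [10] uses the unweighted gradient and an approximate pairing of eigenvalues. As there, $x^k$ may violate the lower-level constraints.

Write $\nu_k:=\|[G_1(x^k)]_+\|$. The properties of the projection give $G_1(x^k)-V^k\preceq0$ and

$$\Omega^k\big(G_1(x^k)-V^k\big)=0,\qquad \Big|\nu_k-\frac{\|\Omega^k\|}{\rho_k}\Big|\le\frac{\|\bar\Omega^k\|}{\rho_k},\qquad \nu_k\le\|V^k\|\le\nu_k+\frac{2\|\bar\Omega^k\|}{\rho_k}. \tag{10}$$

If $\{\rho_k\}$ is bounded, Step 2 gives $V^k\to0$, so $\nu_k\to0$ and $\{\Omega^k\}$ is bounded.

For the case $\rho_k\to\infty$, we place the iterates in a semialgebraic family. Given $B>0$ and $t\in(0,1)$, let $\mathcal T(B,t)$ be the set of tuples $(x,\rho,\bar\Omega,Z,\xi)$ such that, with $Y:=[G_1(x)+\bar\Omega/\rho]_+$,
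$$\rho\ge1/t,\qquad \|\bar\Omega\|,\ \|\pi(x)\|,\ \|\xi\|\le B,\qquad \|ZG_2(x)\|\le t,$$
$$(1+\|x\|)\,\|D\pi(x)^*\xi+\rho\,DG_1(x)^*Y+DG_2(x)^*Z\|\le t.$$
Suppose that $\rho_k\to\infty$ and that $\pi(x^k)$ is bounded on a subsequence. Then there is $B$ such that, for each $t$ and all large $k$ in the subsequence,

$$\big(x^k,\rho_k,\bar\Omega^k,Z^k,\nabla\varphi(\pi(x^k))\big)\in\mathcal T(B,t),\qquad\text{with } Y=\Omega^k/\rho_k. \tag{11}$$

**Lemma 3.1.** *Let $G_1$, $G_2$ and $\pi$ be semialgebraic. Consider a semialgebraic map assigning a tuple in $\mathcal T(B,t)$ to each $(s,t)\in I\times(0,1)$. For $s$ in some subinterval, one of the following holds as $t\downarrow0$:*

1. *$\rho\|Y\|^2\to0$;*
2. *$\|Y\|$ tends to a finite positive limit that does not depend on $s$.*

*Proof.* Prepare $\|Y\|$ and the entries of $x$, $\pi(x)$ and $\bar\Omega/\rho$, and apply Lemma 2.3 to $G_2(x)$. Since $\|\partial x\|\le C\|x\|$,
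$$\langle\xi,\partial\pi(x)\rangle+\rho\langle Y,\partial G_1(x)\rangle+\langle Z,\partial G_2(x)\rangle=O(t).$$
The third term is $O(t)$ by Lemma 2.3. Moreover,
$$\tfrac12\partial\|Y\|^2=\langle Y,\partial G_1(x)\rangle+\langle Y,\partial(\bar\Omega/\rho)\rangle,$$
and $\|\partial(\bar\Omega/\rho)\|\le CB/\rho$ by (5). Consequently,

$$\frac\rho2\,\partial\|Y\|^2=-\langle\xi,\partial\pi(x)\rangle+O(t+\|Y\|). \tag{12}$$

If $Y\equiv0$, the first alternative holds. Otherwise let $a$ be the order of $\|Y\|$. For $\partial=t\partial_t$, relations (5), (6) and (12) give
$$(a+o(1))\,\rho\|Y\|^2=o(1)+O(\|Y\|).$$
If $a>0$, the right side tends to zero and the first alternative holds. If $a<0$, division by $\|Y\|$ shows that $\rho\|Y\|$ is bounded, which is impossible since both factors diverge.

If $a=0$, then $\|Y\|$ has a finite positive limit $\nu(s)$. For $\partial=\partial_s$ the right side of (12) is bounded, so $\partial_s\|Y\|^2\to0$. By (6), $\nu$ is constant. □

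We first describe the behavior of the infeasibility.

**Theorem 3.1.** *Let $G_1$, $G_2$ and $\pi$ be semialgebraic. There is a finite set $\mathcal N\subset[0,\infty)$, depending only on these maps, with the following property. Along any subsequence of any run of Algorithm 1 on which $\pi(x^k)$ is bounded, $\nu_k$ is bounded and its limit points belong to $\mathcal N$.*

*Proof.* Let $\mathcal N$ consist of $0$ and of all $\nu>0$ for which there is $B$ such that every $\mathcal T(B,t)$ contains a tuple with $|\|Y\|-\nu|\le t$. This set is semialgebraic. If it were infinite, it would contain an interval of positive numbers. A semialgebraic selection of $B$ is bounded on a subinterval $I$, so a single $B$ works there. Selecting tuples with $|\|Y(s,t)\|-s|\le t$ for $s\in I$ contradicts Lemma 3.1. Hence $\mathcal N$ is finite.

If $\{\rho_k\}$ is bounded, then $\nu_k\to0$. Otherwise, (10) and (11) show that the finite limit points of $\nu_k$ belong to $\mathcal N$. If $\nu_k$ were unbounded, every $\mathcal T(B,t)$ would contain a tuple with $\|Y\|\ge1/t$. A selection of these tuples, constant in $s$, again contradicts Lemma 3.1. □

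Our main result concerns optimality.

**Theorem 3.2.** *Let $G_1$, $G_2$ and $\pi$ be $C^1$ and semialgebraic, and let $\varphi$ be $C^1$. Suppose that $\pi(x^k)\to\bar w$ and $\nu_k\to0$ along a subsequence of a run of Algorithm 1. Then, along this subsequence,*
$$\Omega^kG_1(x^k)\to0,\qquad \rho_k\nu_k^2\to0,$$
*and $\bar w$ is a WAKKT point of (9), certified by $x^k$ and $\operatorname{diag}(\Omega^k,Z^k)$.*

*In particular, $\bar w$ is a critical point of $\varphi$ on one manifold of a finite partition of $\mathcal W$ that depends only on $G_1$, $G_2$ and $\pi$. If $\varphi$ is semialgebraic, then $\lim f(x^k)$ belongs to the finite set $\mathcal K$.*

*Proof.* If $\{\rho_k\}$ is bounded, then $\Omega^kG_1(x^k)=\Omega^kV^k\to0$ and $\rho_k\nu_k^2\to0$.

Let $\rho_k\to\infty$. We claim that $\|\Omega^k\|^2/\rho_k\to0$. If not, it is at least some $\eta>0$ on a further subsequence, while $\|\Omega^k\|/\rho_k\to0$ by (10). By (11), every $\mathcal T(B,t)$ then contains a tuple with
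$$\|Y\|\le t,\qquad \rho\|Y\|^2\ge\eta.$$
A semialgebraic selection of such tuples, constant in $s$, violates both alternatives of Lemma 3.1. This proves the claim. By (10),
$$\|\Omega^kG_1(x^k)\|=\|\Omega^kV^k\|\le\frac{\|\Omega^k\|(\|\Omega^k\|+\|\bar\Omega^k\|)}{\rho_k}\to0,\qquad \rho_k\nu_k^2\le\frac{(\|\Omega^k\|+\|\bar\Omega^k\|)^2}{\rho_k}\to0.$$

In both cases, Step 1 supplies the remaining parts of (2), with $\xi^k=\nabla\varphi(\pi(x^k))$. Theorem 2.2, applied to the semialgebraic set $\mathcal W$, gives the last assertions. □

For $\pi=f$, the hypotheses on the run can be enforced by bounding the subproblem values, a device used by Lu and Zhang [21].

**Corollary 3.1.** *Let $f$, $G_1$ and $G_2$ be $C^1$ and semialgebraic. Let $\hat x$ be feasible for (9), and let $f$ be bounded below on $\{x:\|[G_2(x)]_+\|\le\delta\}$ for some $\delta>0$. Fix $\Upsilon>f(\hat x)$. Then Step 1 always has a solution with $L_{\rho_k}(x^k,\bar\Omega^k)\le\Upsilon$. Every run that respects this bound satisfies*
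$$\nu_k\to0,\qquad \Omega^kG_1(x^k)\to0,\qquad \operatorname{dist}(f(x^k),\mathcal K)\to0,$$
*where $\mathcal K$ is the finite set of Theorem 2.2 for $\pi=f$. If also $L_{\rho_k}(x^k,\bar\Omega^k)\le L_{\rho_k}(x^{k-1},\bar\Omega^k)+\varepsilon_k$ for large $k$, then $f(x^k)$ converges.*

*Proof.* With $\nu=\|[G_1(x)]_+\|$ we have

$$-\frac{\|\bar\Omega\|^2}{2\rho}\le L_\rho(x,\bar\Omega)-f(x)\le\|\bar\Omega\|\nu+\frac\rho2\nu^2. \tag{13}$$

So Lemma 2.2 applies to the subproblem, with $X=\mathbb R^n$ and $v\le f(\hat x)$. This proves the first assertion.

For large $k$, $f(x^k)$ is bounded below. The bound $\Upsilon$ then shows that $f(x^k)$ and $\|\Omega^k\|^2/\rho_k$ are bounded. Thus $\nu_k\to0$, by (10) if $\rho_k\to\infty$ and by Step 2 otherwise. Applying Theorem 3.2 to all convergent subsequences of $f(x^k)$ gives the stated limits, and also $\rho_k\nu_k^2\to0$.

For the last assertion, note that $V^k\to0$ and
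$$L_{\rho_k}(x^k,\bar\Omega^k)-f(x^k)=\langle\bar\Omega^k,V^k\rangle+\tfrac{\rho_k}2\|V^k\|^2\ge-o(1).$$
By (13) and $\rho_k\le\gamma\rho_{k-1}$, we have $L_{\rho_k}(x^{k-1},\bar\Omega^k)\le f(x^{k-1})+o(1)$. Hence $f(x^k)\le f(x^{k-1})+o(1)$. The element of $\mathcal K$ nearest to $f(x^k)$ is therefore eventually nonincreasing, and so eventually constant. □

A pointwise conclusion is available without semialgebraicity. Let $x=(u,z)$. Suppose that $f$ depends only on $u$, and that $G_i$ is a polynomial of degree at most $e_i$ in $z$ whose coefficients are $C^1$ in $u$. Then $\hat G_i(u,\zeta,\sigma):=\sigma^{e_i}G_i(u,\zeta/\sigma)$ extends to a $C^1$ map across $\sigma=0$. Put $\sigma_k:=(1+\|z^k\|^2)^{-1/2}$ and $\zeta^k:=\sigma_kz^k$, so that $(\zeta^k,\sigma_k)$ lies on the unit sphere.

**Theorem 3.3.** *In this setting, suppose that $(u^k,\zeta^k,\sigma_k)\to(\bar u,\bar\zeta,\bar\sigma)$ and $\nu_k\to0$ along a subsequence of a run of Algorithm 1. Then $(\bar u,\bar\zeta,\bar\sigma)$ is an AKKT point of*

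$$\text{Minimize } f(u)\quad\text{subject to}\quad \hat G_1(u,\zeta,\sigma)\preceq0,\quad \hat G_2(u,\zeta,\sigma)\preceq0,\quad \sigma=\bar\sigma. \tag{14}$$

*Proof.* Write $\hat G_i^k:=\hat G_i(u^k,\zeta^k,\sigma_k)=\sigma_k^{e_i}G_i(x^k)$. Since $\sigma_k\le1$, the limit is feasible. Take the multipliers $\hat\Omega^k:=\sigma_k^{-e_1}\Omega^k$ and $\hat Z^k:=\sigma_k^{-e_2}Z^k$.

The $u$-gradient of the Lagrangian of (14) equals that of (9). Its $\zeta$-gradient equals $\sigma_k^{-1}$ times the $z$-gradient for (9). Both tend to zero by Step 1, because $\sigma_k^{-1}\le1+\|x^k\|$. The multiplier of $\sigma=\bar\sigma$ is chosen to cancel the $\sigma$-derivative.

Finally, $\hat Z^k\hat G_2^k=Z^kG_2(x^k)\to0$ and $\hat\Omega^k(\hat G_1^k-\sigma_k^{e_1}V^k)=0$, where $V^k\to0$ by (10) or by Step 2. Lemma 2.1 gives paired multipliers that differ from these by $o(1)$. □

If $\bar\sigma>0$, problem (14) is a rescaling of (9). If $\bar\sigma=0$, its constraints are the parts of degree $e_i$ in $z$.

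Theorem 3.3 also holds if the eigenvalue test of [10] is kept at the lower level. Indeed, $\hat G_2^k$ and $G_2(x^k)$ have the same eigenvectors, and an eigenvalue of $\hat G_2^k$ with a negative limit comes from an eigenvalue of $G_2(x^k)$ that is eventually below $-\varepsilon_k$. When $z$ is absent the weight plays no role, and we recover [10, Theorem 3.2].

## 4 The covering problem

Let $\mathcal V=\{x\in\mathbb R^n:g_1(x)\ge0,\dots,g_v(x)\ge0\}$ be nonempty, where the $g_j$ are polynomials and $g_1=b:=M-\|x\|^2$ with $M>0$. We want to cover $\mathcal V$ by $m$ balls with centers $c=(c_1,\dots,c_m)$ and squared radius $r$. Put $q_i:=\|x-c_i\|^2-r$ and
$$\mathcal A(r,c)S:=s_0+\sum_{i=1}^ms_iq_i+\sum_{j=1}^vs_{m+j}g_j,$$
where $s_i$ is the polynomial with Gram matrix $S_i$ in the monomial basis. The model of [10], based on Putinar's Positivstellensatz, is

$$\text{Minimize } r\quad\text{subject to}\quad H(y):=1+\mathcal A(r,c)S=0,\quad S\succeq0,\quad r\ge0, \tag{15}$$

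with $y=(r,c,S)$. Polynomials are identified with their coefficient vectors. The equation is penalized, and the other constraints form the lower level.

Let $\mathbb R[x]_e$ be the polynomials of degree at most $e$, and $\Sigma_e$ the sums of squares among them. Fix $d\ge1$ and let $s_1,\dots,s_{m+1}$ range over degree at most $2d$. We treat two truncations. Each comes with a space $E$ containing the range of $\mathcal A(r,c)$, and an open set $\mathcal O$ of centers.

- **(I)** The usual truncation: $s_0$ ranges over degree at most $2d+2$, and all products have degree at most $2d+2$. Here $E=\mathbb R[x]_{2d+2}$ and $\mathcal O=(\mathbb R^n)^m$.
- **(II)** $\mathcal V$ is the ball, $v=1$, and $s_0$ has degree at most $2d$, as in the disc experiment of [10]. Here $E=\mathbb R[x]_{2d+1}+\|x\|^2\mathbb R[x]_{2d}$, and $\mathcal O$ consists of the configurations whose convex hull has the origin in its interior.

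Define the cone $Q(r,c):=\{\mathcal A(r,c)S:S\succeq0\}$ and the certified squared radius
$$R_d(c):=\inf\{r:-1\in Q(r,c)\}.$$

We need a standard fact: for $e\ge1$,

$$1\ \text{ is an interior point of }\ \Sigma_{2e}+b\,\Sigma_{2e-2}\ \text{ in }\ \mathbb R[x]_{2e}. \tag{16}$$

Indeed, $\theta=\sum_{j=0}^e\|x\|^{2j}$ has a positive definite Gram matrix, and $\sum_{j=0}^eM^j-\theta\in b\,\Sigma_{2e-2}$.

**Lemma 4.1.** *In cases (I) and (II), for every compact subset of $\mathbb R\times\mathcal O$ there are $N,C>0$ such that the following hold at each of its points $(r,c)$.*

*(a) If $p\in E$, then $N\|p\|-p=\mathcal A(r,c)S$ for some $S\succeq0$ with $\|S\|\le C\|p\|$.*

*(b) If $a$ is an affine polynomial and $s\in\Sigma_{2d}$, then $s\,(N\|a\|-a)\in Q(r,c)$.*

*Proof.* Call $p$ *dominated* if $\beta-p=\mathcal A(r,c)S$, with a number $\beta$ and a matrix $S\succeq0$ that are bounded over the compact set. For (a) it suffices to find a finite spanning set of $E$ whose elements are dominated with both signs. In case (I), (16) with $e=d+1$ gives (a), and (16) with $e=1$, multiplied by $s$, gives (b).

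In case (II), $q_i+b$ is affine with linear part $-2\langle c_i,x\rangle$. By compactness, the convex hull of the centers contains a fixed ball about the origin. So there are $\alpha_i\ge0$ of size $O(\|a\|)$ such that $a+\sum_i\alpha_i(q_i+b)$ is a constant $\beta=O(\|a\|)$. For large $N$, multiplying
$$N\|a\|-a=(N\|a\|-\beta)+\sum_i\alpha_i(q_i+b)$$
by $s$ proves (b).

By (16) with $e=d$, polynomials of degree at most $2d$ are dominated. For fixed $s\in\Sigma_{2d}$, the last identity then shows that $sa$ is dominated, uniformly for bounded affine $a$. Hence so are
$$s\|x\|^2=Ms-sb\qquad\text{and}\qquad -s\|x\|^2=s\,(q_1-\|x\|^2)-sq_1.$$
Since $\Sigma_{2d}$ spans $\mathbb R[x]_{2d}$, (a) follows. □

**Lemma 4.2.** *In cases (I) and (II), $R_d$ is finite and locally Lipschitz on $\mathcal O$, and $R_d(c)\ge\max_{x\in\mathcal V}\min_i\|x-c_i\|^2$. For $c\in\mathcal O$, we have $-1\in Q(r,c)$ if and only if $r>R_d(c)$. Near any such $(r,c)$ there is a uniform constant $C$ such that*

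$$\text{every }p\in E\text{ equals }\mathcal A(r,c)S\text{ for some }S\succeq0\text{ with }\|S\|\le C\|p\|. \tag{17}$$

*Proof.* If $-1\in Q(r,c)$, no point of $\mathcal V$ has all $q_i\ge0$. This gives the lower bound. By (16), $-1-q_1\in\Sigma_2+b\Sigma_0$ for large $r$, locally uniformly in $c$. So $R_d$ is locally bounded. Also, $Q(r,c)$ increases with $r$.

Next, Lemma 4.1(a) allows small errors to be absorbed:

$$\mathcal A(r,c)S=-1+p,\quad S\succeq0,\quad N\|p\|\le\tfrac12\quad\Longrightarrow\quad -1\in Q(r,c). \tag{18}$$

To see this, add the representation of $N\|p\|-p$ and divide by $1-N\|p\|$. The resulting certificate has norm at most $2(\|S\|+C\|p\|)$.

Thus a certificate of $-1$ at one point yields bounded certificates at all nearby points. In particular, the infimum defining $R_d(c)$ is not attained, which proves the equivalence. The identity $p=(N\|p\|+p)+N\|p\|\cdot(-1)$ now gives (17).

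Finally, let $q_i'$ correspond to $(r',c')$. Then $q_i=q_i'+(r'-r)-a_i$, where $a_i$ is affine and $\|a_i\|=O(\|c-c'\|)$. By Lemma 4.1(b), $Q(r,c)\subseteq Q(r',c')$ when $r'-r\ge N\max_i\|a_i\|$. This gives the Lipschitz property. □

**Theorem 4.1.** *Consider (15) in case (I) or (II).*

*(i) No feasible point with $c\in\mathcal O$ is an AKKT point. Hence no such point is a local minimizer, or a limit point of Algorithm 1 or of the algorithm in [10].*

*(ii) Suppose that $(r^k,c^k)\to(\bar r,\bar c)$, with $\bar c\in\mathcal O$, and $H(y^k)\to0$ along a subsequence of a run of Algorithm 1. Then $\|S^k\|\to\infty$ along it and*
$$\bar r=R_d(\bar c).$$
*In particular, the limiting closed balls cover $\mathcal V$.*

*(iii) The number $\bar r$ in (ii) belongs to a finite set independent of the run. Moreover, $\mathcal O$ has a fixed finite partition into manifolds on which $R_d$ is $C^1$, such that $\bar c$ is a critical point of $R_d$ on its manifold.*

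*Proof.* Consider points $y^k$ with $(r^k,c^k)\to(\bar r,\bar c)$, where $\bar c\in\mathcal O$ and $\bar r>R_d(\bar c)\ge0$. Let $\lambda^k$, $Z^k\succeq0$ and $\mu_k$ be multipliers for the three constraints of (15). The derivatives of the Lagrangian in $S$ and $r$ are
$$e^k=\mathcal A(r^k,c^k)^*\lambda^k-Z^k,\qquad \delta_k=1-\mu_k-\Big\langle\lambda^k,\sum_{i=1}^ms_i^k\Big\rangle.$$
By (17), $-\sum_{i=1}^ms_i^k=\mathcal A(r^k,c^k)\tilde S^k$ with $\tilde S^k\succeq0$ and $\|\tilde S^k\|\le C'\|S^k\|$. Therefore

$$1-\mu_k-\delta_k=-\langle Z^k+e^k,\tilde S^k\rangle\le C'\|e^k\|\,\|S^k\|. \tag{19}$$

(i) A feasible point has $\bar r>R_d(\bar c)$ by Lemma 4.2. Along an AKKT sequence, $S^k$ is bounded and $\mu_k,\delta_k,e^k\to0$. This contradicts (19).

(ii) Suppose that $\bar r>R_d(\bar c)$. Step 1 gives $\mu_kr^k\to0$, $\delta_k\to0$ and, because of the weight, $\|e^k\|\|S^k\|\to0$. This again contradicts (19), so $\bar r\le R_d(\bar c)$.

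Conversely, $\|S^k-[S^k]_+\|\le\varepsilon_k$, so $\mathcal A(r^k,c^k)[S^k]_+\to-1$. By (18), $r^k>R_d(c^k)$ for large $k$. Continuity gives $\bar r\ge R_d(\bar c)$. A finite limit point of $S^k$ would show that $-1\in Q(\bar r,\bar c)$, which Lemma 4.2 excludes.

(iii) Apply Theorem 3.2 with $\pi(y)=(r,c)$ and $\varphi(r,c)=r$. It shows that $(\bar r,\bar c)$ is a WAKKT point and that $\bar r\in\mathcal K$. The function $R_d$ is semialgebraic, so $\mathcal O$ splits into finitely many cells on which it is $C^1$. Apply Theorem 2.2 to its graph over each cell, and project the resulting manifolds onto $\mathcal O$. □

Corollary 3.1 applies to (15), so $H(y^k)\to0$ can always be enforced. The proof of (i) uses no derivative in $c$. It therefore remains valid if one coordinate of a center is fixed, as in the experiment of [10].

## 5 Examples

The first example shows that the unweighted test accepts arbitrarily large radii in the covering model.

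**Example 5.1 (a sublinear weight is not enough).** In case (I) or (II), fix $c\in\mathcal O$ and any $r>R_d(c)$ so large that $-q_1\in\Sigma_2+b\Sigma_0$. Write $\mathcal A=\mathcal A(r,c)$. There is $S^\circ\succeq0$ with $\mathcal AS^\circ=0$, $s_1^\circ=1$ and $s_2^\circ=\dots=s_m^\circ=0$. Let $\lambda^\circ\in E$ satisfy $\langle\lambda^\circ,p\rangle=p(c_1)$ for all $p\in E$.

Given $\rho>0$, $\bar\lambda\in E$ and $T\ge1$, use (17) to find $S'\succeq0$, bounded in $T$, with
$$1+\mathcal AS'=(\lambda^\circ/T-\bar\lambda)/\rho.$$
At $y=(r,c,TS^\circ+S')$, the updated multiplier is $\bar\lambda+\rho H(y)=\lambda^\circ/T$. With zero lower-level multipliers, the derivatives of the Lagrangian in $r$, $c_i$ and $S$ are
$$1-\frac1T\sum_{i=1}^ms_i(c_1),\qquad \frac2T\,s_i(c_1)(c_i-c_1),\qquad \frac1T\mathcal A^*\lambda^\circ.$$
All three are $O(1/T)$, while $\|y\|$ is of order $T$. For large $T$, the point $y$ thus passes the test of [10], and also (3) with any weight that is $o(\|y\|)$.

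Let the safeguarding set contain a neighborhood of zero, start from $\bar\lambda^1=0$, and let $T_k\to\infty$ fast enough. Then $\bar\lambda^{k+1}=\lambda^\circ/T_k$ and $H(y^k)\to0$, while $(r^k,c^k)=(r,c)$ for all $k$. Every sufficiently large squared radius is therefore the limit of a valid, asymptotically feasible run.

**Example 5.2 (a higher power is too much).** Let $\theta>1$ and choose a rational $\alpha\in(0,\theta-1]$. Put $f(x)=x^{-\alpha}$ for $x\ge1$, and $f(x)=1-\alpha(x-1)$ for $x\le1$. This function is positive, $C^1$ and semialgebraic, but $(1+|x|)^\theta|f'(x)|\ge\alpha$ everywhere. With this weight and no constraints, Step 1 has no solution once $\varepsilon_k<\alpha$. Together with Example 5.1, this shows that $\theta=1$ is the only exponent for which Corollary 3.1 holds with the weight $(1+\|x\|)^\theta$.

**Example 5.3 (eigenvalue pairing is not enough).** Minimize $x\in\mathbb R$ subject to the lower-level constraint $G_2(x)=-\operatorname{diag}(x,0)\preceq0$. At any $x>0$, the multiplier $Z=(1,T)^T(1,T)$ makes the gradient of the Lagrangian zero. As $T\to\infty$, its kernel tends to the first coordinate axis, so these multipliers are paired with $G_2(x)$. Under the eigenvalue test, every $x>0$ is thus a possible limit, and the finiteness assertion of Theorem 3.2 fails. The test (3) rejects these pairs, since $\|ZG_2(x)\|=x\sqrt{1+T^2}$.

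## 6 Conclusions

With the test (3), the two-level Augmented Lagrangian method has a convergence theory for semialgebraic NLSDPs that needs neither limit points of the iterates nor constraint qualifications. For the covering models of Section 4, a theory based on feasible limit points says nothing on $\mathcal O$, while the weighted test forces every asymptotically feasible limit with centers in $\mathcal O$ onto the graph of the certified radius.

The conclusions are necessary conditions only. Criticality on a manifold does not imply local minimality, and it holds automatically on the finitely many zero-dimensional pieces. We have proved that Step 1 has solutions under the hypotheses of Corollary 3.1, but we have not bounded the work needed to find them. We have also not tested whether the mechanism of Example 5.1 explains the stagnation reported in the experiments of [10].
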